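# Extreme State Aggregation Beyond One-Step Planning: Doubly Exponential Bounds for Monte Carlo and Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In General Reinforcement Learning (GRL) the environment may depend on the whole history of interaction. Extreme State Aggregation (ESA) nevertheless compresses every such environment to $O(\varepsilon^{-1}A\,2^A)$ states, so that every surrogate MDP on these states yields an $\varepsilon$-optimal policy. Here $A$ is the number of actions and the discount factor $\gamma$ is fixed. This guarantee concerns one-step backups. Monte Carlo control, eligibility traces and policy gradient evaluate a policy along real trajectories, and they do not solve the surrogate MDP. We determine how many states they need. For every trace parameter $\lambda\in[0,1]$, we show that every environment has an abstraction of uniformly bounded size on which all fixed points of control with $\lambda$-returns are $\varepsilon$-optimal. For fixed $\varepsilon$, the least such size is $2^{\Theta(A)}$ if $\gamma(1+\lambda)<1$ and $2^{2^{A+O(\log A)}}$ if $\gamma(1+\lambda)>1$. At the same threshold, the dependence on $1/\varepsilon$ jumps from nearly linear to exponential, already for two actions. For policy gradient we obtain the same two orders in $A$, with the transition at $\gamma=1/2$.

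## 1 Introduction

Most Reinforcement Learning (RL) algorithms are designed for finite Markov Decision Processes (MDPs) [SB18]. In practice they run on features of the past, and these features rarely form a Markov process. GRL studies this situation with no structural assumption on the environment. An *abstraction* maps each history to one of finitely many states, and the agent treats these states as if they were Markovian.

The central result of ESA is that the number of states can be bounded independently of the environment [Hut16, MH21b]. Its abstractions are built from the optimal action-value function $Q^*$. The agent averages one-step transitions into a *surrogate* MDP and solves that MDP.

Many widely used algorithms work differently. Monte Carlo control, SARSA($\lambda$) and policy gradient score an action by what happens over many subsequent steps. In an MDP this makes no difference to the solution. On non-Markovian states it does, and longer returns are often recommended for that very reason [LS98]. Yet the known guarantees need much more than a representation of $Q^*$. Commenting on his analysis of aggregated states, Russo writes:

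> "it does not seem possible to give guarantees for policy gradient methods if we replace $Q_\pi$ with $Q^*$" [Rus23]

This leaves open whether ESA applies to these algorithms at all. We show that it does, and that it costs one more exponential.

**Related Work.** Fix $\gamma$. Hutter [Hut16] proved that $(C/\varepsilon)^A$ states suffice for planning with a surrogate MDP. Majeed and Hutter [MH21b] reduced this to

$$O\big(\varepsilon^{-1}A\,2^A\big),$$

and to $O(\varepsilon^{-1}\log^3A)$ when actions are binarized as in [MH21a]. Surrogate planning is the case $\lambda=0$ of control with $\lambda$-returns, and Monte Carlo control is the case $\lambda=1$. Let $S_\lambda$ be the number of states needed in the worst environment (Definition 3). We prove

$$c\,\frac{2^A}{A\varepsilon}\ \le\ S_\lambda\ \le\ \frac1\varepsilon\Big(C\ln\frac1\varepsilon\Big)^{A}\qquad\text{if }\gamma(1+\lambda)<1,$$

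$$\exp\Big(c\,\frac{2^A}{A\varepsilon}\Big)\ \le\ S_\lambda\ \le\ \exp\Big(CA^{C}\,\frac{2^A}{\varepsilon^{3}}\ln\frac1\varepsilon\Big)\qquad\text{if }\gamma(1+\lambda)>1$$

(Theorems 6, 9 and 14). For $\gamma=0.99$, the second case covers every $\lambda>1/99$. Theorem 15 treats policy gradient.

Other work on aggregation mostly takes the abstraction as given. One-step methods are analyzed in [VR06, AHL16, MH18, EVM26]. The closest result for long returns is due to Russo [Rus23]. He bounds the loss at stationary points of policy gradient when $Q^\pi$ is nearly constant on each state for *every* state-based policy $\pi$, and asks whether this condition can be relaxed. Our abstractions do not require it. Krishnamurthy, Li and Sekhari [KLS25] show that policy search can fail on particular policy classes that contain an optimal policy. Our lower bound holds against all small abstractions of a single environment. Smallness conditions on $\lambda$ of a similar form appear in the convergence analysis of Q($\lambda$) [HBSM16]. To our knowledge, no universal state bound was known for $\lambda>0$.

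**Notation.** We write $H:=1/(1-\gamma)$. The tolerance $\varepsilon\in(0,1/6]$ is absolute, whereas [MH21b] measure it in units of $H$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and $\lambda$. The set of distributions on $X$ is $\operatorname{Dist}(X)$. A prime marks the next time step. A trajectory started at a history $h_0$ is written $h_0,a_0,h_1,a_1,\dots$, and $s_k$ is the state of $h_k$.

**Paper Structure.** Section 2 sets up the problem and recalls the known bound. Sections 3 and 4 prove the upper and lower bounds. Section 5 carries both over to policy gradient, and Section 6 concludes.

## 2 Problem Setup

**General Reinforcement Learning.** The agent has a set $\mathcal A$ of $A\ge2$ actions and receives percepts from a countable set $\mathcal E$. The histories form the set $\mathcal H:=\bigcup_{t\ge0}(\mathcal E\times\mathcal A)^{t}\times\mathcal E$. An environment consists of transition probabilities $\mu(e'\mid ha)$ and expected rewards $r(ha)\in[0,1]$. The next history is $h':=hae'$.

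For a discount factor $\gamma\in(0,1)$, the value functions $V^\pi,Q^\pi,V^*,Q^*$ are defined as usual and lie in $[0,H]$. We fix a deterministic optimal policy $\pi^*$. The *gap* of an action is $\Delta(ha):=V^*(h)-Q^*(ha)\ge0$. Telescoping the Bellman equation gives

$$V^*(h_0)-V^\pi(h_0)=\mathbb E^\pi\sum_{k\ge0}\gamma^k\Delta(h_ka_k).\tag{1}$$

A policy is *$\varepsilon$-optimal* if this loss is at most $\varepsilon$ at every history. So a policy that only takes actions of gap at most $\varepsilon/H$ is $\varepsilon$-optimal. A policy that, at some history, only takes actions of gap greater than $\varepsilon$ is not.

**Abstractions of GRL.** An abstraction is a map $\psi$ from $\mathcal H$ onto a finite set $\mathcal S$ of $S$ states. We write $h\in s$ for $\psi(h)=s$. A state-based policy $\pi:\mathcal S\to\operatorname{Dist}(\mathcal A)$ acts in the environment through $\psi$. We say that $a$ is *played* in $s$ if $\pi(a\mid s)>0$.

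A *dispersion* $B$ assigns to each pair $sa$ a distribution $B(\cdot\mid sa)$ on the histories in $s$. It describes where the agent's data come from. As in [Hut16, MH21b], guarantees must hold for every dispersion.

**Planning with $\lambda$-Returns.** Let $\lambda\in[0,1]$, let $\pi$ be state-based, and let $v:\mathcal S\to[0,H]$. The expected $\lambda$-return $G$ is given by the unique bounded solution of

$$G(ha)=r(ha)+\gamma\,\mathbb E[U(h')\mid ha],\qquad U(h)=(1-\lambda)\,v(\psi(h))+\lambda\sum_a\pi(a\mid\psi(h))\,G(ha).\tag{2}$$

Both functions lie in $[0,H]$. The agent's estimate is $q(sa):=\sum_hB(h\mid sa)\,G(ha)$. In particular,

$$\inf_{h\in s}G(ha)\ \le\ q(sa)\ \le\ \sup_{h\in s}G(ha).\tag{3}$$

**Definition 1 ($\lambda$-solution).** The pair $(\pi,v)$ is a *$\lambda$-solution* for $B$ if, in every state, $v(s)=\max_aq(sa)$ and every played action attains this maximum.

These are the fixed points of policy iteration with $\lambda$-returns (cf. [BT96, SB18]). For $\lambda=0$ they are exactly the optimal policies and values of the surrogate MDP of $B$. For $\lambda=1$ we have $G=Q^\pi$, which is Monte Carlo control.

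Given nonempty sets $\mathcal A(s)$ of *permitted* actions, a *restricted solution* is defined in the same way, except that the maximum and the played actions are confined to $\mathcal A(s)$. Existence follows from a standard argument (cf. [PP02]).

**Lemma 2.** *A restricted solution exists for every $B$ and all permitted sets. In particular, a $\lambda$-solution exists.*

*Proof.* Equation (2) is a contraction that depends continuously on $(\pi,v)$, uniformly in $h$. So $q$ is continuous in $(\pi,v)$. Map $(\pi,v)$ to the set of pairs $(\pi',v')$ such that $v'(s)=\max_{a\in\mathcal A(s)}q(sa)$ and $\pi'$ plays only permitted maximizers. This correspondence has a closed graph and nonempty convex values on a compact convex set. Kakutani's theorem gives a fixed point. ∎

**Extreme State Aggregation.** We ask of $\lambda$-solutions what ESA asks of surrogate MDPs.

**Definition 3 (Safe abstraction).** An abstraction is *safe* if the policy of every $\lambda$-solution, for every dispersion, is $\varepsilon$-optimal. We let $S_\lambda=S_\lambda(A,\gamma,\varepsilon)$ be the least $S$ such that every environment has a safe abstraction with at most $S$ states.

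An abstraction is called *$\delta$-VDP* if, on each state, $V^*$ varies by at most $\delta$ and $\pi^*$ is constant. The VADP abstraction of Majeed and Hutter also records a buffer zone $\mathcal A_\tau(h):=\{a:\Delta(ha)\le\tau\}$. In our notation their result reads as follows.

**Theorem 4 ([MH21b]).** $S_0=O(\varepsilon^{-1}H^3A\,2^A)$.

We use their buffer zones as a building block, but our proofs do not depend on this theorem.

## 3 Universal Upper Bounds

We measure all estimates by their *deficits* relative to $V^*$:

$$D(ha):=V^*(h)-G(ha),\qquad u(h):=V^*(h)-U(h),\qquad w(h):=V^*(h)-v(\psi(h)).$$

Equation (2) becomes

$$D(ha)=\Delta(ha)+\gamma\,\mathbb E[u(h')\mid ha],\qquad u(h)=(1-\lambda)\,w(h)+\lambda\sum_a\pi(a\mid\psi(h))\,D(ha).\tag{4}$$

The threshold can be read off from (4). A deficit $L$ after the optimal action lets an action of gap $\gamma L$ appear greedy. Another history in the same state may pay this gap and then suffer the deficit $L$ as well. One step can therefore turn $L$ into $\gamma(1+\lambda)L$.

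Throughout this section, the only property of $B$ that we use is (3).

**Lemma 5.** *Every $\lambda$-solution of a $\delta$-VDP abstraction satisfies the following.*

1. *$u\ge-\delta H$ everywhere.*
2. *Suppose $\mathbb E[u(h')\mid h\pi^*(h)]\le L$ for all $h\in s$. Then $w\le\gamma L+\delta$ on $s$, and every action $b$ played in $s$ has $\inf_{h\in s}\Delta(hb)\le\gamma L+\delta H$.*

*Proof.* Let $\underline u:=\inf_h\min\{u(h),w(h)\}$. By (4), $D\ge\gamma\underline u$. By (3), $v(s)\le\sup_sV^*-\gamma\underline u$, so $w\ge\gamma\underline u-\delta$. Since $u$ is an average of $w$ and $D$, we get $\underline u\ge\gamma\underline u-\delta$. This proves part 1.

For part 2,

$$\inf_sV^*-\gamma L\ \overset{(a)}{\le}\ v(s)=q(sb)\ \overset{(b)}{\le}\ \sup_sV^*-\inf_{h\in s}\Delta(hb)+\gamma\delta H,$$

where $(a)$ applies (3) to the common optimal action, and $(b)$ uses (3), (4) and part 1. Both claims follow, since $1+\gamma H=H$. ∎

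Below the threshold, it is enough to record each gap on a logarithmic scale.

**Theorem 6.** *If $\gamma(1+\lambda)<1$, then $S_\lambda\le\varepsilon^{-1}\big(C\ln(1/\varepsilon)\big)^A$.*

*Proof.* Put $\sigma:=1-\gamma(1+\lambda)$, $\alpha:=1+\sigma/2$ and $\delta:=\sigma\varepsilon/(10H^2)$. Let $\psi(h)$ record $\lfloor V^*(h)/\delta\rfloor$, $\pi^*(h)$ and, for each $a$, which of the intervals $[0,\delta],(\delta,\alpha\delta],(\alpha\delta,\alpha^2\delta],\dots$ contains $\Delta(ha)$. There are at most $(H/\delta+1)\,A\,(2+\log_\alpha(H/\delta))^A$ states, which is within the stated bound.

Take any $\lambda$-solution and let $L:=\max\{0,\sup u\}$. By Lemma 5, every played action has gap at most

$$\alpha(\gamma L+\delta H)+\delta\ \le\ \alpha\gamma L+\tfrac52\delta H$$

at every history of its state. Together with $w\le\gamma L+\delta$, equation (4) gives

$$L\ \le\ \gamma(1+\alpha\lambda)L+\tfrac52\delta H\ \le\ (1-\sigma/2)L+\tfrac52\delta H.$$

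Hence $L\le5\delta H/\sigma$, and all played gaps are at most $10\delta H/\sigma=\varepsilon/H$. ∎

Above the threshold, a state must also know what follows a deviation from $\pi^*$. This looks circular. What follows depends on the policy, and adding states adds policies.

We break the circle by letting the abstraction react to the agent. After a deviation it shows only *coarse* VADP states for $K$ steps, and then it returns to *fine* states. A fine state therefore has to anticipate only the policies on coarse states. The device resembles the finite punishment phases of repeated games [GP84].

Choose $K\ge1$ with $\xi:=\gamma^{K+1}\lambda^K\le1/(2H)$, and put

$$\delta:=\frac{\varepsilon}{5\cdot3^KH^2},\qquad \ell_j:=5\cdot3^j\delta H,\qquad\text{so that }\ell_K=\varepsilon/H.$$

Give each history a counter, which is $0$ at the start and evolves by

$$j(hae'):=\begin{cases}j(h)-1&\text{if }j(h)\ge1,\\ 0&\text{if }j(h)=0\text{ and }a=\pi^*(h),\\ K&\text{if }j(h)=0\text{ and }a\ne\pi^*(h).\end{cases}$$

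A history with $j=j(h)\ge1$ receives the coarse state

$$\big(j,\ \lfloor V^*(h)/\delta\rfloor,\ \pi^*(h),\ \mathcal A_{2\ell_{j-1}}(h)\big).\tag{5}$$

There are $m\le K(H/\delta+1)A2^{A-1}$ coarse states.

Now let $j(h)=0$ and $b\ne\pi^*(h)$, and start a trajectory with $h_0a_0=hb$. The states $s_1,\dots,s_K$ are coarse and distinct, and $j(h_{K+1})=0$. Unrolling (2) gives

$$G(hb)=F_{hb}(\pi,v)-\xi\,\mathbb E^\pi[u(h_{K+1})],\qquad F_{hb}(\pi,v):=\mathbb E^\pi[Y+W_v],\tag{6}$$

where

$$Y:=\sum_{k=0}^K(\gamma\lambda)^kr(h_ka_k)+\xi V^*(h_{K+1}),\qquad W_v:=\gamma(1-\lambda)\sum_{k=1}^K(\gamma\lambda)^{k-1}v(s_k).$$

We have $0\le Y+W_v\le H$. The function $F_{hb}$ depends on $(\pi,v)$ only through the coarse states. We describe it compactly with reusable random trajectories, an idea from [KMN99].

**Lemma 7.** *Each such pair $hb$ can be assigned a sketch, from a set of at most $\exp\big(CA^{2K+3}2^A\varepsilon^{-3}\ln(1/\varepsilon)\big)$ sketches, so that the functions $F$ of any two pairs with the same sketch differ by at most $\delta$ at every $(\pi,v)$.*

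*Proof.* Draw $a_1,\dots,a_K$ uniformly at random. Then

$$A^K\prod_{k=1}^K\pi(a_k\mid s_k)\cdot(Y+W_v)$$

lies in $[0,A^KH]$ and has mean $F_{hb}(\pi,v)$. Let $\widehat F$ be its average over

$$N:=\big\lceil8A^{2K}H^2\delta^{-2}(m+1)\ln(2A)\big\rceil$$

independent trajectories. As the $s_k$ are distinct, $\widehat F-F_{hb}$ is affine in each $\pi(\cdot\mid s)$ and each $v(s)$ separately. Its absolute value is therefore largest at one of the $(2A)^m$ points where $\pi$ is deterministic and $v$ takes values in $\{0,H\}$.

By Hoeffding's inequality, the error at a given point exceeds $\delta/4$ with probability at most $2(2A)^{-m-1}$. So some sample has error at most $\delta/4$ everywhere.

The sketch lists, for each trajectory of this sample, the word $s_1a_1\dots s_Ka_K$ and the number $Y$ rounded down to a multiple of $\delta/(4A^K)$. It determines $F_{hb}$ to within $\delta/2$. There are at most $\big((mA)^K(4A^KH/\delta+1)\big)^N$ such lists. ∎

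**Definition 8 (Two-phase abstraction).** A history with $j(h)\ge1$ is mapped to its coarse state (5). A history with $j(h)=0$ is mapped to the fine state consisting of $0$, $\lfloor V^*(h)/\delta\rfloor$, $\pi^*(h)$ and the sketch of $hb$ for each $b\ne\pi^*(h)$.

**Theorem 9.** *For all $\gamma\in(0,1)$ and $\lambda\in[0,1]$, the two-phase abstraction of any environment is safe. Hence*

$$S_\lambda\le\exp\big(CA^C2^A\varepsilon^{-3}\ln(1/\varepsilon)\big).$$

*Proof.* The size bound follows from Lemma 7. The abstraction is $\delta$-VDP, so Lemma 5 applies. Take any $\lambda$-solution.

*Fine states.* Let $L:=\max\{0,\sup_{j(h)=0}u(h)\}$, and let $h$ lie in a fine state $s$. The optimal action keeps the counter at $0$. Hence $D(h\pi^*(h))\le\gamma L$ and $w(h)\le\gamma L+\delta$. For any other played action $b$,

$$D(hb)\overset{(a)}{=}w(h)+q(sb)-G(hb)\overset{(b)}{\le}w(h)+\delta+\xi\delta H+\xi L\overset{(c)}{\le}(\gamma+\xi)L+\tfrac52\delta,$$

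where $(a)$ holds because $v(s)=q(sb)$, step $(b)$ uses (3), (6), Lemma 7 and $-\delta H\le u(h_{K+1})\le L$, and $(c)$ uses $\xi H\le1/2$.

By (4), $L\le(\gamma+\xi)L+\frac52\delta$. Since $1-\gamma-\xi\ge1/(2H)$, we get $L\le\ell_0$. Every action played in a fine state thus has $D\le\ell_0$. By (4) and Lemma 5, its gap is at most $\ell_0+\delta H\le\ell_K$.

*Coarse states.* Suppose that $u\le\ell_{j-1}$ on all histories with counter $j-1$, and let $s$ have counter $j\ge1$. By Lemma 5, an action $b$ played in $s$ satisfies

$$\inf_{h\in s}\Delta(hb)\le\gamma\ell_{j-1}+\delta H<2\ell_{j-1}.$$

So $b$ lies in the buffer zone of one history in $s$, and hence of all of them. Its gap is at most $2\ell_{j-1}$ throughout $s$, which gives $D(hb)\le3\ell_{j-1}=\ell_j$. Also $w\le\ell_{j-1}+\delta\le\ell_j$ on $s$. Therefore $u\le\ell_j$ on $s$, and the induction continues up to $j=K$.

All played gaps are at most $\ell_K=\varepsilon/H$, so $\pi$ is $\varepsilon$-optimal. ∎

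## 4 Matching Lower Bound

We now show that the second exponential is unavoidable above the threshold. We build an environment with $n$ types of history, where $n$ is of order $2^A/(A\varepsilon)$, and show that a safe abstraction must tell the types apart. This gives the agent $2^n$ ways to be wrong on some types and right on the others. Unless the abstraction has $e^{\Omega(n)}$ states, one of these ways is confirmed by its own returns.

Let $\mathcal A=\{0,1,\dots,A-1\}$ and $g:=2\varepsilon\le1/3$. The integer $K\ge1$ is chosen afresh below.

Among the nonempty subsets of $\{1,\dots,A-1\}$, at least $2^{A-2}/A$ have the same sum modulo $A$. Call these the *key sets*. They form a Varshamov–Tenengolts code [VT65]: if at most one nonzero action is added to a key set, the sum reveals whether one was added and which, so the key set can be recovered.

The *levels* are the multiples of $2gH$ in $[0,1/3]$. A *type* $x$ is a pair of a key set $R(x)$ and a level $\Phi(x)$. After discarding fewer than $2^K$ types, we obtain a set $\mathcal X$ whose size $n$ is divisible by $2^K$ and satisfies

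$$n\ \ge\ \frac{2^A}{48HA\varepsilon}-2^K.\tag{7}$$

We may assume that $n$ exceeds any given constant. Otherwise our lower bounds follow, with a small enough $c$, from the fact that one state does not suffice when the percept announces which of two actions earns reward $1$.

**Definition 10 (Hard environment).** A percept is a pair $(x,z)$ with $x\in\mathcal X$ and $z\subseteq\mathcal X$. The first percept is uniform. Consider a history whose last percept is $(x,z)$.

- *Actions.* The *right* actions are those in $R(x)$, together with the previous action if it was nonzero. All others are *wrong*. In particular, $0$ is always wrong.
- *Pools.* The history carries sets $P_1,\dots,P_K\subseteq\mathcal X$ with $|P_k|=n2^{k-K}$, fixed arbitrarily at the start. List each $P_k$ with the members of $z$ first, breaking ties in a fixed order. A right action keeps the first half of every pool, and a wrong action keeps the second half.
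- *Transition.* The next type $x'$ is uniform on the kept half of $P_1$. For $k\ge2$, the kept half of $P_k$ becomes the new $P_{k-1}$. The new $P_K$ is $\mathcal X$. The next set $z'$ is uniform and independent of everything else.
- *Reward.* $r(ha):=\frac23+\Phi(x)-\gamma\,\mathbb E[\Phi(x')\mid ha]-g\cdot\mathbf 1[a\text{ is wrong}]$.

The rewards lie in $[0,1]$, and the levels act as a shaping potential [NHR99]. The Bellman equation gives $V^*(h)=\frac23H+\Phi(x)$. Right actions have gap $0$, and wrong actions have gap $g>\varepsilon$.

Call an abstraction *separating* if the state determines the level and the set of right actions. By the property of key sets, the state then determines the type, so $S\ge n$.

**Lemma 11.** *For every $\lambda\in[0,1]$, every safe abstraction of the hard environment is separating.*

*Proof.* *Levels.* Let $h_s^+$ and $h_s^-$ be histories of highest and lowest level in $s$. Let $B(\cdot\mid s0)$ be the point mass at $h_s^+$. For $a\ne0$, let $B(\cdot\mid sa)$ be the point mass at $h_s^-$. Take a $\lambda$-solution. By safety, some $a\ne0$ is played in each state $s$. Thus $v(s)=G(h_s^-a)\ge G(h_s^+0)$, and every $h\in s$ satisfies

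$$D(h_s^-a)\ \le\ w(h)\ \le\ D(h_s^+0).$$

Let $\underline u:=\inf\min\{u,w\}$ and $\overline u:=\sup\max\{u,w\}$. By (4), $\gamma\underline u\le D\le g+\gamma\overline u$. The same bounds then hold for $w$, and so for $u$. It follows that

$$0\ \le\ u,\,w,\,D\ \le\ gH.\tag{8}$$

Hence $V^*(h_s^+)-V^*(h_s^-)=w(h_s^+)-w(h_s^-)\le gH$. Distinct levels are at least $2gH$ apart, so each state has a single level.

Consequently, in any restricted solution for any dispersion, $w$ is a function of the state and is an average of values of $D$. The same argument then gives (8) for all restricted solutions.

*Right actions.* Fix $b\ne0$. Let $\mathcal H_b$ be the set of histories at which $b$ is right, and let $\mathcal S_b:=\psi(\mathcal H_b)$. Choose a history $h_s$ in each state, with $h_s\in\mathcal H_b$ if $s\in\mathcal S_b$. Let $B(\cdot\mid sa)$ be the point mass at $h_s$. Take a restricted solution in which only $b$ is permitted on $\mathcal S_b$ and all actions are permitted elsewhere.

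Playing $b$ always leads into $\mathcal H_b$. Put $M:=\sup_{\mathcal H_b}u$. For $h\in\mathcal H_b$ with state $s$, we have $D(hb)\le\gamma M$ and $w(h)=D(h_sb)\le\gamma M$. So $M\le\gamma M$. With (8), this gives $D(h_sb)=0\le D(h_sa)$ for all $s\in\mathcal S_b$ and all $a$.

The restricted solution is therefore a $\lambda$-solution. By safety, $b$ is right at every history of every state in $\mathcal S_b$. ∎

From now on, let $\gamma(1+\lambda)>1$. Equivalently, $\kappa:=\gamma/(1-\gamma\lambda)>1$. Set

$$\zeta:=\frac{\kappa-1}{24H^3},\qquad K\text{ such that }\sum_{k>K}k\gamma^k\le\zeta,\qquad\theta:=\frac{\zeta}{3\cdot2^K}.$$

Since $\kappa<H$, we have $\zeta<1/24$. Consider a separating abstraction that is small in the sense that

$$(2K+2)\,S^2/\zeta\ <\ e^{\theta^2n}.\tag{9}$$

Call a state $s$ *broad* if $\Pr(\psi(h')=s\mid ha)\ge\zeta/S$ for some $ha$. After any history and action, the next state is broad with probability at least $1-\zeta$.

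Given a set $I\subseteq\mathcal X$, call a state *marked* if its type is in $I$. We permit only wrong actions in broad marked states, only right actions in broad unmarked states, and all actions elsewhere. The remaining actions are *forbidden*.

**Lemma 12.** *Under (9), there are a set $I$ and a history $h_s$ in each broad state $s$ with the following property. Start at $h_s$, let $1\le k\le K$, and let any policy choose the actions after the first.*

1. *If the first action is permitted, $s_k$ is broad and unmarked with probability at least $1-2\zeta$.*
2. *If the first action is forbidden, $s_k$ is broad and marked with probability at least $1-2\zeta$.*

*In particular, broad states of both kinds exist.*

*Proof.* We use the following standard fact. If $Z\subseteq\{0,1\}^n$ is nonempty, a uniform point is at Hamming distance more than $t$ from $Z$ with probability at most $e^{-t^2/n}\,2^n/|Z|$. To see this, let $t_0$ be the mean distance. The bounded differences inequality [McD89] gives $|Z|/2^n\le e^{-2t_0^2/n}$, and it bounds the probability in question by $e^{-2(t-t_0)_+^2/n}$. The product of these bounds is at most $e^{-t^2/n}$.

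For each broad $s$, fix a pair $ha$ that witnesses its broadness. The successors of $ha$ in $s$ share their type and their pools. Their sets $z$ form a family $Z_s$ with $|Z_s|/2^n\ge\zeta/S$.

Draw $I\subseteq\mathcal X$ uniformly. For each broad $s$, we require the following.

- Both $I$ and its complement are within distance $\theta n$ of $Z_s$.
- Each of the $K$ shared pools $P$ satisfies $\big||P\cap I|-|P|/2\big|\le\theta n$.

By the fact above and Hoeffding's inequality, some requirement fails with probability at most $S(2S/\zeta+2K)e^{-\theta^2n}$. This is less than $1$ by (9). Fix a set $I$ that meets all requirements.

Put $I_s:=I$ if $s$ is marked, and $I_s:=\mathcal X\setminus I$ otherwise. Let $h_s$ be one of the above successors whose set $z$ is within distance $\theta n$ of $I_s$. Each pool of $h_s$ satisfies $\big||P\cap z|-|P|/2\big|\le2\theta n$. So its first half has at most $3\theta n$ members outside $I_s$, and its second half has at most $3\theta n$ members inside $I_s$.

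In both cases, a permitted action keeps at most $3\theta n=\zeta n2^{-K}$ members of $I$ in each pool. A forbidden action keeps at most that many non-members. The type $k$ steps later is drawn uniformly from $n2^{-K}$ members of the kept half of $P_k$. It therefore has the claimed marking with probability at least $1-\zeta$. Its state is also broad with probability at least $1-\zeta$. ∎

At $h_s$, then, a forbidden action leads to a run of mistakes and a permitted action avoids one. Choose $h_s\in s$ arbitrarily for the states that are not broad, and let $B(\cdot\mid sa)$ be the point mass at $h_s$.

**Lemma 13.** *Let $(\pi,v)$ be a restricted solution. If $\lambda=1$, it is enough that $\pi$ plays only permitted actions. For every broad $s$, permitted $a$ and forbidden $b$,*

$$G(h_sa)-G(h_sb)\ \ge\ \nu:=\tfrac34\,g(\kappa-1).$$

*Proof.* As $\psi$ is separating, $w$ and the gaps are functions of the state. Define

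$$p(s):=(1-\lambda)\,w(s)+\lambda\sum_a\pi(a\mid s)\,\Delta(sa).$$

Then $0\le p\le gH$ by (8), and unrolling (4) gives

$$D(h_0a_0)=\Delta(h_0a_0)+\gamma\sum_{k\ge1}(\gamma\lambda)^{k-1}\,\mathbb E^\pi[p(s_k)].\tag{10}$$

Let $w_0$ be the maximum of $w$ over broad unmarked states. If $\lambda=1$, then $w$ plays no role, and we put $w_0:=0$. On broad unmarked states, $p\le(1-\lambda)w_0$. Hence

$$D(h_sa)-\Delta(h_sa)\ \overset{(a)}{\le}\ \frac{\gamma(1-\lambda)}{1-\gamma\lambda}\,w_0+2\zeta gH^2+\zeta gH\ \le\ \gamma w_0+3\zeta gH^2,$$

where $(a)$ bounds the terms $k\le K$ of (10) by Lemma 12 and the tail by the choice of $K$. In a restricted solution, $w(s)=D(h_sa)$ for a permitted $a$, and this action has gap $0$ if $s$ is broad and unmarked. So $w_0\le3\zeta gH^3$. It follows that

$$D(h_sa)\le g\,(1+3\zeta H^3)$$

for every broad $s$ and permitted $a$.

On a broad marked state only wrong actions are permitted, so $p\ge g$ there. By (10) and Lemma 12,

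$$D(h_sb)\ \ge\ g(1-2\zeta)(\kappa-\zeta)\ \ge\ g\,(\kappa-3\zeta H).$$

The two bounds differ by at least $g(\kappa-1-6\zeta H^3)=\nu$. ∎

**Theorem 14.** *For all $\gamma$ and $\lambda$, we have $S_\lambda\ge c\,2^A/(A\varepsilon)$. If $\gamma(1+\lambda)>1$, then*

$$S_\lambda\ \ge\ \exp\Big(c\,\frac{2^A}{A\varepsilon}\Big).$$

*Proof.* The first claim follows from Lemma 11 and (7) with $K=1$.

For the second, suppose that a safe abstraction satisfies (9). It is separating by Lemma 11. Lemma 2 provides a restricted solution for the permitted sets and the dispersion above. By Lemma 13, every forbidden action has a smaller estimate $q$ than every permitted action, so this is a $\lambda$-solution. It plays only wrong actions in a broad marked state, which contradicts safety.

Thus (9) fails, and $\ln S\ge\theta^2n/2-C$. Now apply (7). ∎

The separation occurs within a single environment, which is even a finite MDP. The type and the previous action determine $Q^*$ exactly, so $nA$ states suffice for surrogate planning, while $\lambda$-returns need $e^{\Omega(n)}$.

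If only level $0$ is used, the proof needs only action-independent dispersions and still gives $\exp(c\,2^A/A)$. For $A=2$, the theorem gives $\exp(c/\varepsilon)$. Binarization leaves a two-action environment unchanged, so it cannot restore a bound polynomial in $1/\varepsilon$.

## 5 Policy Gradient

In policy gradient the dispersion is no longer arbitrary, because the policy generates it. We show that this does not remove the second exponential.

Call a restart distribution $\rho\in\operatorname{Dist}(\mathcal H)$ *exploratory* if it gives every state positive mass. The objective is $J_\rho(\pi):=\sum_h\rho(h)V^\pi(h)$, maximized over state-based policies. Let $d(h):=\sum_{k\ge0}\gamma^k\Pr(h_k=h)$ be the occupancy of $\pi$ when $h_0\sim\rho$, and put

$$\operatorname{adv}_\rho(\pi):=\max_{s,a}\ \frac{\sum_{h\in s}d(h)\,\big(Q^\pi(ha)-V^\pi(h)\big)}{\sum_{h\in s}d(h)}\ \ge\ 0.$$

By the policy gradient theorem [SMSM99], the numerator is the derivative of $J_\rho$ as $\pi(\cdot\mid s)$ moves towards $a$. So $\pi$ is a first-order stationary point exactly when $\operatorname{adv}_\rho(\pi)=0$.

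An algorithm reaches stationarity only approximately. We therefore call $\psi$ *gradient-safe* if there is some $\eta>0$ such that, for every exploratory $\rho$, every $\pi$ with $\operatorname{adv}_\rho(\pi)\le\eta$ is $\varepsilon$-optimal. On such an abstraction, $J_\rho$ has no bad stationary points. Let $S_{\rm PG}$ be the least $S$ such that every environment has a gradient-safe abstraction with at most $S$ states.

**Theorem 15.** *The number $S_{\rm PG}$ is finite for every $\gamma<1$. For fixed $\gamma$ and $\varepsilon$,*

$$\log_2S_{\rm PG}=\Theta(A)\quad\text{if }\gamma<\tfrac12,\qquad\qquad\log_2\log_2S_{\rm PG}=A+O(\log A)\quad\text{if }\gamma>\tfrac12.$$

*Proof.* Throughout, $\lambda=1$, so $G=Q^\pi$ and $u=V^*-V^\pi$.

*Upper bounds.* Take the abstraction of Theorem 9, or of Theorem 6 if $\gamma<1/2$, with tolerance $\varepsilon/2$. Suppose it is not gradient-safe. Then there are policies $\pi_i$, none of them $\varepsilon$-optimal, with $\operatorname{adv}_{\rho_i}(\pi_i)\to0$. Let $q_i(sa)$ be the occupancy-weighted average of $Q^{\pi_i}(ha)$ over $s$.

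Pass to a subsequence with $\pi_i\to\pi$ and $q_i\to q$. Then $Q^{\pi_i}\to Q^\pi$ uniformly, so $q$ satisfies (3). Moreover, $\pi$ plays only maximizers of $q$. These are the only properties used in Section 3, so $\pi$ is $\varepsilon/2$-optimal. But then $\pi_i$ is $\varepsilon$-optimal for large $i$, a contradiction.

*Gradient-safe abstractions are separating.* Use the hard environment with only level $0$, so that $n\ge2^{A-2}/A-2^K$. Fix $b\ne0$, and take $\mathcal H_b$, $\mathcal S_b$ and the histories $h_s$ from the proof of Lemma 11. For $t\in(0,1)$, let $\rho$ spread mass $1-t$ evenly over the $h_s$ with $s\in\mathcal S_b$, and mass $t$ evenly over all $h_s$. Let $\pi$ maximize $J_\rho$ among the policies that play only $b$ on $\mathcal S_b$.

States outside $\mathcal S_b$ have no positive average advantage, by maximality. On $\mathcal H_b$ we have $V^\pi=V^*$, so no action has a positive advantage there. Histories outside $\mathcal H_b$ have total occupancy at most $tH$, while each state of $\mathcal S_b$ has occupancy at least $1/S$. Hence $\operatorname{adv}_\rho(\pi)\le tSH^2$.

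For small $t$, gradient-safety makes $\pi$ $\varepsilon$-optimal, so $b$ is right throughout $\mathcal S_b$. Thus $\psi$ is separating and $S\ge n$. With $K=1$, this settles the case $\gamma<1/2$.

*A bad stationary point.* Let $\gamma>1/2$, and suppose that a gradient-safe abstraction satisfies (9). Take the permitted sets and the histories $h_s$ of Lemmas 12 and 13. Consider the pairs $(\pi,\rho)$ such that:

- $\pi$ plays only permitted actions;
- $\rho$ is supported on the $h_s$, with masses $\rho(s)\ge\zeta/S$, and with equality when $s$ is not broad.

These pairs form a compact convex set. Define

$$f(s):=\sum_{k\ge1}\gamma^k\,\mathbb E\big[u(h_k)\,\mathbf 1[s_k=s]\big],\qquad T:=\sum_{s\text{ broad}}\Big(f(s)+\frac{\zeta g}{S}\Big).$$

The start state is broad with probability at least $1-\zeta$. By Lemma 12, the action $a_k$ is then wrong with overall probability at most $3\zeta$, for $1\le k\le K$. By (1),

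$$T\ \le\ \zeta g+\sum_{k\ge1}k\gamma^k\,\mathbb E[\Delta(h_ka_k)]\ \le\ g\,(3\zeta H^2+2\zeta)\ \le\ 5\zeta gH^2.$$

Map $(\pi,\rho)$ to the set of pairs $(\pi',\rho')$ in which $\pi'$ plays only actions that maximize $\sum_{h\in s}d(h)Q^\pi(ha)$ among the permitted ones, and

$$\rho'(s):=\frac\zeta S+(1-\zeta)\,\mathbf 1[s\text{ broad}]\,\frac{f(s)+\zeta g/S}{T}.$$

These sums and $\rho'$ are continuous in $(\pi,\rho)$, so Kakutani's theorem gives a fixed point. At this point no permitted action has a positive average advantage. For broad $s$ we also have

$$f(s)\le\frac{T\rho(s)}{1-\zeta}\le6\zeta gH^2\rho(s)<\nu\rho(s).$$

Therefore every forbidden action $b$ satisfies

$$\sum_{h\in s}d(h)\big(Q^\pi(hb)-V^\pi(h)\big)\ \overset{(a)}{\le}\ -\nu\rho(s)+f(s)\ <\ 0,$$

where $(a)$ uses Lemma 13 at time $0$ and $Q^\pi-V^\pi\le u$ at all later times.

So $\pi$ is an exact stationary point of $J_\rho$ for an exploratory $\rho$, and it plays only wrong actions in some state. This contradicts gradient-safety. Hence (9) fails, and $\ln S\ge c\,2^A/A$. ∎

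## 6 Conclusions

We have shown that a universal state bound exists for all $\lambda$-returns and for policy gradient. Its size depends sharply on the return. While $\gamma(1+\lambda)<1$, errors contract and singly exponential abstractions suffice. Once $\gamma(1+\lambda)>1$, mistakes can justify one another, and the number of states is exponential in the bound of [MH21b], up to polynomial factors in $A$ and $1/\varepsilon$ in the exponent. The small abstractions of ESA therefore depend on bootstrapping. In the worst case, long returns make far greater demands on a representation than one-step backups do.

As elsewhere in ESA, our abstractions are constructed from knowledge of the environment, and near-optimality is required at every history. The lower bounds show that bad fixed points exist. They do not say how often a particular algorithm reaches them.

Several questions remain. On the curve $\gamma(1+\lambda)=1$, Theorem 9 applies, but we do not know whether it is tight. Above the curve, the exponent of $1/\varepsilon$ in $\ln S_\lambda$ lies between $1$ and $3$. Our constants can deteriorate exponentially with the horizon, and the true growth as $\gamma\to1$ for a fixed number of actions is open.
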